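\documentclass[10pt, conference, twocolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,cite}

\newtheorem{defin}{Definition}
\newtheorem{lma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\bb}{\mathbf b}
\newcommand{\bu}{\mathbf u}
\newcommand{\bw}{\mathbf w}
\newcommand{\be}{\mathbf e}

\begin{document}
\title{A Short Proof of Equilibrium Existence and Uniqueness for Competitive Edge Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
Content providers who rent memory in a mobile edge network compete for a shared resource. De Pellegrini, Massaro, Goratti and El-Azouzi modeled this competition as a Kelly mechanism with bounded bids, player-specific linear prices and a positive reservation, and proved that it has a unique pure Nash equilibrium.

We give a short, self-contained proof of their theorem. It applies whenever each provider's missed cache rate is continuous and convex in its share of the memory and prices are positive. A zero price is allowed if that rate is strictly decreasing.

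First, uniqueness follows by letting one provider deviate from two supposed equilibria to the same intermediate share. Next, existence is deduced from uniqueness by adding providers one at a time. The proof uses no derivatives, no share functions, and no fixed point theorem beyond the intermediate value theorem.
\end{abstract}

\section{Introduction}\label{sec:intro}

Video traffic weighs heavily on the backhaul links of mobile networks, and storing contents next to small cells is one way to relieve them. The storage belongs to a mobile network operator (MNO), whereas the contents belong to several content providers (CPs). A rule for sharing the memory is therefore needed.

De Pellegrini, Massaro, Goratti and El-Azouzi~\cite{source} let the CPs bid for memory and receive it in proportion to their bids. Some CPs divide their memory among content classes by a fixed rule, while others divide it optimally. The main theorem of that work~\cite[Thm.~2]{source} states that, for any mixture of the two types, the game has exactly one pure Nash equilibrium.

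Most of the original proof deals with smoothness. The cost of a CP who divides memory optimally changes its formula whenever a new content class enters the cache, and first order conditions must be followed across these thresholds.

In this paper we replace first order conditions by an exact identity. If the total bid is $p$, a CP who moves to share $y$ changes its bid by $p/(1-y)$ per unit of share, {\em whatever share it starts from}. Hence two equilibria can be compared directly, by moving from both to the same $y$. This gives uniqueness. Existence then follows by induction, because the bid of one CP acts on the others as a larger reservation.

Sec.~\ref{sec:related} compares the argument with earlier ones, and Sec.~\ref{sec:model} recalls the model. Sec.~\ref{sec:util} proves the properties of the missed cache rate that we need. The theorem is stated in Sec.~\ref{sec:game}, and Sec.~\ref{sec:concls} concludes. The proof of the theorem is in the Appendix.

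\section{Related Works and main contribution}\label{sec:related}

In~\cite{source}, existence is obtained from Rosen's theorem~\cite{rosen}, which rests on Kakutani's fixed point theorem. For uniqueness, the authors solve the caching problem by waterfilling and check that its value is continuously differentiable. They then apply the implicit function theorem between consecutive thresholds, glue the pieces, and truncate at the bounds on the bids. The bounded mechanism is also studied in~\cite{bounded}.

That construction is an instance of the {\em share function} method, used in~\cite{SO} for contests and in~\cite{basar} for divisible resources. Each player's equilibrium share is written as a function of the total bid. One shows that this function is well defined, continuous and monotone, finds its boundary behavior, and solves a scalar equation. In~\cite{CH}, Cornes and Hartley treat aggregative games whose payoffs need not be differentiable, under conditions on best responses which have to be verified in each application. Theirs is the closest general theory: neither dispensing with smoothness nor reducing existence to one dimension is new in itself. Contests with budget constraints are covered in~\cite{Y08}, with a simpler proof for the differentiable case in~\cite{Y13}.

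In~\cite{JT}, following Hajek and Gopalakrishnan, the equilibrium conditions for unbounded bids and smooth valuations are identified with the optimality conditions of an auxiliary concave program. Another classical route takes existence from a fixed point theorem and compares the first order conditions of two equilibria, as in~\cite{ORS}; see~\cite{watts,vMQ} for uniqueness results in Cournot games. Our first step, which selects a player whose share is larger in the equilibrium with the larger total, is a standard device of such comparisons.

More recently, \cite{learning} proves uniqueness for Kelly games with budgets under a sufficient condition for diagonal strict concavity, verified there for logarithmic valuations. In~\cite{ghosh}, weak forms of the conditions of~\cite{CH} are used to study continuous best response dynamics.

{\noindent \em Main results.} Our contribution is the proof, which has two steps that we have not seen in earlier treatments of this game:
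\begin{itemize}
\item uniqueness is reduced to one chain of chord slopes, obtained from two deviations to a common share. No first order conditions are derived, and zero, interior and saturated bids are handled together;
\item existence is deduced from uniqueness by induction on the number of players. No share function is built, and convexity of a player's cost in its own bid is never used.
\end{itemize}
The supporting tools are standard, and we prove them where needed. They are convexity under partial minimization~\cite{boyd} and the closed graph argument for continuity of a unique solution. Solving for one unknown at a time is also an old idea, familiar from Dini's proof of the implicit function theorem.

\begin{table}[t]\caption{Notation}
\centering
\begin{tabular}{|l|l|}
\hline
{\it Symbol} & {\it Meaning}\\
\hline
$C$, $M$ & numbers of CPs and of content classes\\
$b_c\in[0,B_c]$ & bid (caching rate) of CP $c$\\
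$\delta$ & reservation of the MNO\\
$p$ & total bid, reservation included\\
$x_c$ & share of the memory held by CP $c$\\
$g_c^i$, $\Lambda_c^i$ & popularity and availability of class $i$\\
$\Pi_c$ & caching policies open to CP $c$\\
$V_c$ & missed cache rate as a function of the share\\
$\lambda_c$ & unit price paid by CP $c$\\
\hline
\end{tabular}\label{tab:notation}
\end{table}

\section{System Model}\label{sec:model}

We use the model of~\cite{source}, with the notation of Table~\ref{tab:notation}. Each CP $c\in\{1,\ldots,C\}$ chooses a caching rate, or {\em bid}, $b_c\in[0,B_c]$, where $B_c<\infty$. The MNO keeps a rate $\delta>0$, the {\em reservation}. The total bid and the share of CP $c$ are
\begin{equation}\label{eq:share}
p=\delta+\sum_{v=1}^C b_v, \qquad x_c=\frac{b_c}{p}\in[0,1).
\end{equation}

The contents of CP $c$ fall into $M$ classes. Class $i$ has popularity $g_c^i\geq0$ and availability $\Lambda_c^i\geq0$. A {\em caching policy} is a point $\bu$ of the simplex $\Pi=\{\bu\in\mathbb R_+^M : \sum_i u^i=1\}$. With share $x$ and policy $\bu$, the missed cache rate (MCR) of CP $c$ is $h_c(x\bu)$, where
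\[
h_c(\mathbf z)=\sum_{i=1}^M g_c^i\, e^{-\Lambda_c^i z^i}.
\]

A {\em caching rate optimizer} uses a policy $\bu_c$ fixed in advance, and we set $\Pi_c=\{\bu_c\}$. A {\em simultaneous optimizer} uses the best policy for its share, and we set $\Pi_c=\Pi$.

\section{Optimal Missed Cache Rate}\label{sec:util}

For both types of CP, the set $\Pi_c$ is compact and convex, and the MCR at share $x\in[0,1]$ is
\begin{equation}\label{eq:V}
V_c(x)=\min_{\bu\in\Pi_c} h_c(x\bu).
\end{equation}
We shall not need to compute the minimizer.

\begin{lma}[Convexity]\label{lma:conv}
The function \eqref{eq:V} is continuous and convex. It is strictly decreasing if $g_c^i\Lambda_c^i>0$ for all $i$.
\end{lma}
\begin{IEEEproof}
The functions $x\mapsto h_c(x\bu)$, $\bu\in\Pi_c$, have the common Lipschitz constant $\sum_i g_c^i\Lambda_c^i$, and they are strictly decreasing if all $g_c^i\Lambda_c^i>0$. Both properties pass to their minimum, which is attained.

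Let $\bu,\bu'$ be optimal at $x,x'$, and let $y=\theta x+(1-\theta)x'$ with $\theta\in[0,1]$. Since $\Pi_c$ is convex, $\theta x\bu+(1-\theta)x'\bu'=y\bw$ for some $\bw\in\Pi_c$ (any $\bw$ will do if $y=0$). Since $h_c$ is convex, $V_c(y)\leq h_c(y\bw)\leq\theta V_c(x)+(1-\theta)V_c(x')$.
\end{IEEEproof}

\section{Game Model for Content Providers}\label{sec:game}

\begin{defin}[Bounded Kelly game]
Given $\delta>0$, finite bounds $B_c\geq0$, prices $\lambda_c\geq0$ and functions $V_c:[0,1]\to\mathbb R$, player $c$ chooses $b_c\in[0,B_c]$ and incurs the cost
\[
V_c(x_c)+\lambda_c b_c,
\]
with $x_c$ as in \eqref{eq:share}. A profile $\bb$ is a (pure) Nash equilibrium if no player can lower its cost by changing only its own bid.
\end{defin}

The {\em caching game} of~\cite{source} is the case where each $V_c$ is given by \eqref{eq:V}.

\subsection{Existence and uniqueness of the Nash Equilibrium}

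Say that player $c$ can {\em reach} share $y$ from $\bb$ if some bid in $[0,B_c]$ gives it that share when the other bids stay fixed. The share is continuous and strictly increasing in the player's own bid, and vanishes with it. Thus $c$ can reach every $y\in[0,x_c]$. If $b_c<B_c$, it can also reach every $y$ slightly above $x_c$.

\begin{lma}[Price of a deviation]\label{lma:dev}
If $\bb$ is a Nash equilibrium and player $c$ can reach $y$ from $\bb$, then
\begin{equation}\label{eq:dev}
V_c(x_c)-V_c(y)\leq\frac{\lambda_c\, p}{1-y}\,(y-x_c).
\end{equation}
\end{lma}
\begin{IEEEproof}
Let the bid $b_c+d$ give share $y$. Then $y(p+d)=p\,x_c+d$, so that $d=p(y-x_c)/(1-y)$. At equilibrium, $V_c(x_c)-V_c(y)\leq\lambda_c d$.
\end{IEEEproof}

\begin{thm}[Existence and Uniqueness]\label{thm:main}
Consider a bounded Kelly game in which every $V_c$ is continuous and convex, and is strictly decreasing whenever $\lambda_c=0$. Then there is exactly one Nash equilibrium.
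\end{thm}

By Lemma~\ref{lma:conv}, the theorem applies to the caching game with any mixture of caching rate optimizers and simultaneous optimizers, any bounds and any positive prices. It also allows a zero price for any CP whose popularities and availabilities are positive. This gives~\cite[Thm.~2]{source} in full.

We outline the proof, which is given in the Appendix. If there were two equilibria, some player would hold a smaller share in the one where the total bid is no larger. By \eqref{eq:dev}, this player would decline to buy memory in that equilibrium, yet in the other would keep memory that is no more useful and no cheaper. Only exact indifference at all nearby target shares could allow this, and the assumptions exclude it. Uniqueness makes the equilibrium continuous in $\delta$, and continuity allows one more player to be added.

\section{Conclusions}\label{sec:concls}

For bounded Kelly games with positive reservation and positive prices, continuity and convexity of the functions $V_c$ give a unique equilibrium through the single inequality \eqref{eq:dev}. The caching model enters only in Lemma~\ref{lma:conv}, so the same proof covers other convex, continuous models of the MCR. The waterfilling solution and the bisection algorithm of~\cite{source} remain useful for computing the equilibrium, a question we have not addressed.

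\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{IEEEproof}
{\em Uniqueness.} Suppose that $\bb\neq\bb'$ are equilibria, with totals $p\leq p'$. Then
\[
\sum_v x_v=1-\frac{\delta}{p}\leq1-\frac{\delta}{p'}=\sum_v x_v'.
\]
These formulas also show that the shares determine the total, and hence the bids. So the two share vectors differ, and $x_c<x_c'$ for some $c$. Write $x,x',V,\lambda$ for $x_c,x_c',V_c,\lambda_c$.

Since $b_c=p\,x<p'x'\leq B_c$, player $c$ can reach every $y\in(x,x')$ close enough to $x$, both from $\bb$ and from $\bb'$. For each such $y$,
\begin{align*}
\frac{\lambda p}{1-y}&\geq\frac{V(x)-V(y)}{y-x}\geq\frac{V(x)-V(x')}{x'-x}\\
&\geq\frac{V(y)-V(x')}{x'-y}\geq\frac{\lambda p'}{1-y}.
\end{align*}
The outer inequalities are \eqref{eq:dev} at $\bb$ and at $\bb'$, and the inner ones hold because $V$ is convex. As $p\leq p'$, all five terms are equal. Thus
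\[
\frac{\lambda p}{1-y}=\frac{V(x)-V(x')}{x'-x}
\]
for all $y$ in a nonempty open interval. If $\lambda>0$, the left side varies with $y$ and the right side does not. If $\lambda=0$, the left side is zero and the right side is positive. Both cases are impossible.

{\em Existence.} We use induction on $C$, for all reservations at once. For $C=1$, an equilibrium is a minimizer of a continuous function on $[0,B_1]$, so one exists.

Let $C\geq2$. For $a>0$, let $\be(a)$ be the equilibrium of players $1,\ldots,C-1$ with reservation $a$, and let $\beta(a)$ be that of player $C$ alone with reservation $a$. They exist by induction, and they are unique by the first part.

Both are continuous in $a$. Indeed, let $a_n\to a>0$. Costs are jointly continuous in the bids and the reservation, so every limit point of the bounded sequence $\be(a_n)$ satisfies the equilibrium inequalities for $a$, and therefore equals $\be(a)$. The same holds for $\beta$. Hence
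\[
f(t)=\beta\Big(\delta+\sum_{c<C}e_c(\delta+t)\Big)
\]
maps $[0,B_C]$ continuously into itself. By the intermediate value theorem, $f(t)=t$ for some $t$.

Consider the profile $(\be(\delta+t),t)$. The first $C-1$ players face the reservation $\delta+t$, so none of them can improve, by the definition of $\be$. Player $C$ cannot improve, because $t=f(t)$ is its best response to their bids. This profile is a Nash equilibrium.
\end{IEEEproof}

\begin{remark}
As in~\cite{source}, the strategies are the bids. If $b_c>0$ at equilibrium and all $g_c^i\Lambda_c^i>0$, then the caching policy of CP $c$ is unique too, since $\bu\mapsto h_c(x_c\bu)$ is strictly convex. The proviso on zero prices cannot simply be omitted: a player with $\lambda_c=0$ and constant $V_c$ is indifferent among all its bids.
\end{remark}

\end{document}
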